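\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\ensuremath{\mathtt{ReLU}}}
\newcommand{\SinTU}{\ensuremath{\mathtt{SinTU}}}
\newcommand{\sine}{\ensuremath{\mathtt{sine}}}
\newcommand{\mn}[4]{\mathcal{MN}_{#1}\{#2,\,#3,\,#4\}}
\DeclareMathOperator{\dist}{dist}

\title{Exponential Approximation by Fourier MMNNs:\\ The Roles of Rank and Frozen Random Bases}
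\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fourier multi-component and multi-layer neural network has three size parameters, namely width, rank, and depth, and it is trained with its inner weights frozen at random values. The known approximation rate for Lipschitz functions on $[0,1]^d$ is $N^{-L}$ in $L^p$, $p<\infty$, at width $O(dN)$, rank $3d$, and depth $L+2$. It requires designed inner weights and a nonsmooth activation. We improve this result in two directions. First, we show that the rank multiplies the exponent: width $O(RN)$, rank $R>d$, and depth $L+2$ give the rate $N^{-1-\lfloor R(L-1)/d\rfloor}$. For $R\ge3d$, two more layers and $O(d^2)$ more width give this rate in the uniform norm. When $d$ divides $R$, a counting bound shows that the exponent is optimal for labeling grid cells by constants. Second, we prove that exponential rates hold almost surely, in the uniform norm and for all targets at once, when every inner weight and bias is random and frozen. This remains true when the pure sine is the only activation.
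\end{abstract}

\noindent\textbf{Keywords}: low-rank networks, sine activation, exponential approximation, random features, uniform approximation

\section{Introduction}\label{sec:intro}

The approximation power of a network depends on how its activation function interacts with its architecture. A multi-component and multi-layer neural network (MMNN) composes wide shallow networks that pass only a few numbers to one another \citep{MMNN}. The number of values passed is the rank. \citet{FMMNN} equipped this architecture with the activation \sine{} or with its truncation
\[
\SinTU_s(t)=\sin(\max\{t,s\}),
\]
and called the result a Fourier MMNN (FMMNN). Their main theorem states that, for $f\in C([0,1]^d)$ and $1\le p<\infty$, some \SinTU{} network $\phi$ of width $2d(4N-1)$, rank $3d$, and depth $L+2$ satisfies
\begin{equation}\label{eq:old}
\|\phi-f\|_{L^p([0,1]^d)}\le2\sqrt d\,\omega_f(N^{-L}),
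\end{equation}
where $\omega_f$ is the modulus of continuity.

Three features of the model are not explained by \eqref{eq:old}. The rank does not appear in the rate. The proof designs the inner weights, whereas an FMMNN draws them at random and never changes them. The proof also needs a singularity of the activation to divide the domain, so the pure \sine{} is excluded. This paper addresses all three points.

\begin{itemize}
\item We replace $N^{-L}$ by $N^{-J}$, where $J=1+\lfloor R(L-1)/d\rfloor$ and $R$ is the rank (Theorem~\ref{thm:rank}). For example, the rate $N^{-(2L-1)}$ is reached with smaller width and smaller rank than in \eqref{eq:old}, at the same depth and with the same constant. For $R\ge3d$ we also obtain the rate $N^{-J}$ in the uniform norm.

\item We bound the number of cells that an MMNN can label by distinct constants (Theorem~\ref{thm:count}). Our construction attains the exponent in this bound. The same count explains why the method behind \eqref{eq:old} gains nothing from a larger rank.

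\item We prove exponential uniform rates for FMMNNs with frozen random inner parameters (Theorem~\ref{thm:frozen}). For fixed $d$, the pure \sine{} almost surely attains $O(\omega_f(N^{-L}))$ with width $O(N)$, rank $2d+7$, and depth $O(L)$. With \SinTU{} and a sufficiently large rank, the exponent is again proportional to $RL/d$.
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{3.5pt}
\caption{Rates for Lipschitz targets. In the last two rows all inner parameters are random and frozen.}
\label{tab}
\begin{tabular}{lcccccc}
\toprule
result & activation & width & rank & depth & norm & rate\\
\midrule
\citet{FMMNN} & \SinTU & $2d(4N-1)$ & $3d$ & $L+2$ & $L^p$ & $N^{-L}$\\
\citet{ZSX} & \sine, \ReLU & $3dN+2d+4$ & -- & $L+4$ & $L^p$ & $N^{-L}$\\
\citet{Jiao} & \sine, \ReLU, $2^x$ & $O(dN)$ & -- & $6$ & $L^p$ & $2^{-N}$\\
\midrule
Theorem~\ref{thm:rank}(i) & \SinTU & $R(4N-2)$ & $R>d$ & $L+2$ & $L^p$ & $N^{-J}$\\
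Theorem~\ref{thm:rank}(ii) & \SinTU & $O(RN+d^2)$ & $R\ge3d$ & $L+4$ & $L^\infty$ & $N^{-J}$\\
Theorem~\ref{thm:frozen}(i) & \sine{} or \SinTU & $O(N+d)$ & $2d+7$ & $O_d(L)$ & $L^\infty$ & $N^{-L}$\\
Theorem~\ref{thm:frozen}(ii) & \SinTU & $R$ & $R\ge144d^2$ & $L+6$ & $L^\infty$ & $2^{-RL/(54d)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares these bounds with the closest earlier ones. Section~\ref{sec:main} defines the networks, states the results, and discusses related work. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:thm} derives the theorems from four propositions, which are proved in Appendix~\ref{app:prop}.

\section{The Potential of Rank and Random Bases}\label{sec:main}

Section~\ref{sec:structure} fixes the model. Section~\ref{sec:capability} treats networks whose parameters are all free, and Section~\ref{sec:frozen} treats frozen ones. Earlier work is reviewed in Section~\ref{sec:related}.

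\subsection{Structure of MMNNs}\label{sec:structure}

An MMNN with activation $\varrho$ is a composition $\bm h_m\circ\cdots\circ\bm h_1$ of layers
\[
\bm h_i(\bm z)=\bm A_i\,\varrho(\bm W_i\bm z+\bm b_i)+\bm c_i,
\qquad \bm W_i\in\R^{n_i\times d_{i-1}},\quad \bm A_i\in\R^{d_i\times n_i},
\]
with $d_0=d$ and $d_m=1$. Its \textbf{width} is $\max_{i\le m}n_i$, its \textbf{rank} is $\max_{1\le i<m}d_i$, and its \textbf{depth} is $m$. We call $\bm W_i,\bm b_i$ the \emph{inner} parameters and $\bm A_i,\bm c_i$ the \emph{outer} parameters. The functions realized with width at most $n$, rank at most $R$, and depth at most $L$ form the class $\mn{\varrho}{n}{R}{L}$. The subscript $(\sine,\ReLU)$ allows each neuron to use either function. We write $\calS=\{\SinTU_s:s\in\R\}$ and
\[
\omega_f(t)=\sup\{|f(\bm x)-f(\bm x')|:\bm x,\bm x'\in[0,1]^d,\ \|\bm x-\bm x'\|_2\le t\}.
\]
All size parameters are positive integers.

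\subsection{Approximation Capability}\label{sec:capability}

In the first theorem, each unit of rank contributes one base-$N$ digit of the input per layer.

\begin{theorem}\label{thm:rank}
Let $f\in C([0,1]^d)$, $\varrho\in\calS$, $N\ge2$, $L\ge1$, and $R\ge d+1$. Put
\[
J=1+\Big\lfloor\frac{R(L-1)}{d}\Big\rfloor .
\]
\begin{enumerate}[(i)]
\item For every $p\in[1,\infty)$, some $\phi\in\mn{\varrho}{R(4N-2)}{R}{L+2}$ satisfies
\[
\|\phi-f\|_{L^p([0,1]^d)}\le2\sqrt d\,\omega_f(N^{-J}).
\]
\item If $R\ge3d$, some $\phi\in\mn{\varrho}{\max\{8RN,14d^2\}}{R}{L+4}$ satisfies
\[
\|\phi-f\|_{L^\infty([0,1]^d)}\le2\sqrt d\,\omega_f(N^{-J}).
\]
\end{enumerate}
Both parts also hold for $(\sine,\ReLU)$, with widths $2RN$ and $\max\{4RN,7d^2\}$, respectively.
\end{theorem}

For a direct comparison with \eqref{eq:old}, take first $R=2d$, and then $R=3d$ with $\lfloor(2N+1)/3\rfloor$ in place of $N$.

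\begin{corollary}
Let $f\in C([0,1]^d)$, $\varrho\in\calS$, $p\in[1,\infty)$, $N\ge2$, and $L\ge1$. Some $\phi\in\mn{\varrho}{2d(4N-1)}{3d}{L+2}$ satisfies
\[
\|\phi-f\|_{L^p([0,1]^d)}\le2\sqrt d\;\omega_f\Big(\min\Big\{N^{-(2L-1)},\ \big\lfloor\tfrac{2N+1}{3}\big\rfloor^{-(3L-2)}\Big\}\Big).
\]
\end{corollary}

Merging adjacent affine maps turns an MMNN into a fully connected network. The choice $N=2$ then gives a rate that is exponential in the product of width and depth.

\begin{corollary}\label{cor:fc}
Let $f,\varrho,p,L$ be as above and let $R\ge d+1$. Some fully connected $\varrho$-network of width $6R$ with $L+2$ hidden layers has $L^p$ error at most $2\sqrt d\,\omega_f(2^{-R(L-1)/d})$.
\end{corollary}

The proofs of \eqref{eq:old} and Theorem~\ref{thm:rank}(i) both spend $L$ layers on assigning distinct constants to the cells of a grid. The next theorem limits this step. Call $c$ a \emph{plateau value} of $\phi$ if $\{\bm x:\phi(\bm x)=c\}$ has positive measure.

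\begin{theorem}\label{thm:count}
Let $n\ge\max\{d,R\}$, and let $\varrho\in\calS$ or $\varrho=(\sine,\ReLU)$. Every $\phi\in\mn{\varrho}{n}{R}{L}$ has at most
\[
(en/d)^d\,(en/R)^{R(L-1)}
\]
plateau values. Every $\phi\in\mn{\ReLU}{n}{R}{L}$ has at most $(en/d)^{dL}$.
\end{theorem}

\begin{remark}\label{rem:sharp}
For $n=2RN$ the first bound is $(R/d)^d(2eN)^{d+R(L-1)}$. In Section~\ref{sec:encoder} we construct a member of $\mn{(\sine,\ReLU)}{2RN}{R}{L}$ with $N^{dJ}$ plateau values, and $dJ=d+R(L-1)$ when $d$ divides $R$. The exponent of $N$ is then exact. By the second bound, $L$ layers of \ReLU{} neurons of width $O(dN)$, as used for \eqref{eq:old}, resolve at most $(O(N))^L$ cells per coordinate at any rank.
\end{remark}

\subsection{Frozen Random Bases}\label{sec:frozen}

A \emph{frozen network} of size $(n,R,K)$ has $K$ layers with $n_i=n$ and $d_1=\cdots=d_{K-1}=R$. Its inner parameters are random, and only its outer parameters may be chosen. We assume only that each pair $(\bm W_i,\bm b_i)$ has a Lebesgue density. Uniform and Gaussian initializations of any scale are included.

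For $\varrho=\SinTU_s$, call a first-layer neuron $(\bm w,b)$ \emph{untruncated} if $\bm w\cdot\bm x+b\ge s$ on $[0,1]^d$. For $\varrho=\sin$, every neuron is untruncated.

\begin{theorem}\label{thm:frozen}
There is an absolute constant $\kappa$ such that the following holds almost surely for a frozen network of size $(n,R,K)$ with $\varrho\in\calS\cup\{\sin\}$. Suppose that $2d+1$ first-layer neurons are untruncated. Then there is a finite $C$, determined by $d$ and these neurons alone, such that for all $f\in C([0,1]^d)$, $N\ge2$, and $L\ge1$:
\begin{enumerate}[(i)]
\item If $R\ge2d+7$, $n\ge2(N+R)$, and $K\ge\kappa d^2(L+\log_2d)$, then suitable outer parameters give
\[
\|\phi-f\|_{L^\infty([0,1]^d)}\le C\,\omega_f(N^{-L}).
\]
\item If $\varrho\in\calS$, $n\ge R\ge144d^2$, and $K\ge L+6$, then suitable outer parameters give
\[
\|\phi-f\|_{L^\infty([0,1]^d)}\le C\,\omega_f\big(2^{-RL/(54d)}\big).
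\]
\end{enumerate}
\end{theorem}

The constant $C$ does not depend on $f$ or on the size of the network. Part (i) shows that the rate in \eqref{eq:old} needs neither a singularity nor designed inner weights, at the price of a factor in the depth that depends only on $d$.

\begin{remark}
For \SinTU{} some condition on the first layer is necessary, since that layer could be constant on the cube. Our condition always holds if $n\ge2d+1$, the first-layer parameters lie in $[-1,1]$, and $s\le-d-1$. If the neurons are i.i.d.\ from a fixed law and are untruncated with positive probability, it fails with probability exponentially small in $n$.
\end{remark}

\begin{remark}
Like \eqref{eq:old}, our theorems are existence results that use very large and very precise parameters. They make no claim about what gradient descent finds. Also, Theorem~\ref{thm:count} is not a lower bound on the error of arbitrary networks: a nonconstant \sine{} network has no plateau values.
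\end{remark}

\subsection{Related Work}\label{sec:related}

\citet{YZ} proved that \sine--\ReLU{} networks with $W$ weights attain the error $\exp(-c\sqrt W)$ on H\"older balls. Our starting point is \citet[Theorems 2.1 and 2.2]{FMMNN}. We keep their division into a labeling step and a decoder made of two sines, and their emulation of \ReLU{} by \SinTU. \citet{ZSX} obtained the rate $N^{-\ell}$ simultaneously at all depths of a single network, for $L^p$ targets. We do not study such intermediate readouts.

The closest precursor of Theorem~\ref{thm:rank} is \citet{Jiao}, who read many binary digits in parallel by thresholding sines. Their networks have fixed depth and no rank constraint, use $2^x$ as a third activation, and pay a factor $3^d$ in width for the uniform norm. We use their idea of parallel reading. What is added here is that each of the $R$ components carries a base-$N$ digit at every layer, while these same components also transport the input and the partial label.

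With other activations, networks of fixed size can reach arbitrary accuracy \citep{Y21,EUAF}, and explicit parameter bounds for such networks are studied by \citet{Fan} and \citet{Li}. Those results use functions such as $\arcsin$ or a triangular wave, and do not cover the activations considered here. \citet{Y23} conjectured that \sine{} networks of fixed size are not universal.

Approximation with random features goes back at least to \citet{IP} and \citet{RR}. \citet{He} prove algebraic rates for partially trainable shallow networks. \citet{GRP} reproduce a given network by tuning only the normalization layers of a larger random one, which is similar in spirit to Proposition~\ref{prop:random}(a). Producing polynomials from a smooth activation by Taylor expansion is classical \citep{Mhaskar}, and \citet{Chong} does so with random weights.

Several other tools are borrowed. Our labels form a reflected Gray code, computed in part by the folding maps of \citet{Telgarsky}. Covering a cube by $d+1$ staggered grids is a device from dimension theory and from Kolmogorov's superposition theorem. \citet{GCB} correct errors near integers by iterating a map of the form $t-c\sin2\pi t$. Our rounding map is a higher-order version, obtained by truncating the arcsine in the $\arcsin\circ\sin$ construction of \citet{Y21}. Theorem~\ref{thm:count} adapts the usual count of linear regions; see \citet{Serra}.

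\section{Conclusion}\label{sec:conclusion}

We have shown that the rank of a Fourier MMNN multiplies the exponent of its approximation rate, in $L^p$ and in the uniform norm. We have also shown that exponential rates survive when all inner parameters are random and frozen, even for the pure \sine. Three questions remain. We do not know the optimal exponent among all \SinTU{} networks of a given size. We do not know whether frozen networks can attain the full exponent $RL\log N/d$ of Theorem~\ref{thm:rank}. Finally, it would be useful to know how much of these rates remains under a given bound on the outer parameters.

\appendix

\section{Proofs of Theorems~\ref{thm:rank}, \ref{thm:count}, and \ref{thm:frozen}}\label{app:thm}

After fixing notation, we describe the ideas and state four propositions in Section~\ref{sec:ideas}. The theorems are proved in Section~\ref{sec:detailed}.

\subsection{Notations}

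\begin{itemize}
\item We write $t_+=\max\{t,0\}$. We often use $\omega_f(at)\le\lceil a\rceil\,\omega_f(t)$ for $a>0$. In particular, $\omega_f(t)>0$ for $t>0$ unless $f$ is constant.

\item A \emph{limit} of maps is always uniform on compact sets. For continuous maps, a composition of limits is the limit of the compositions.

\item A \emph{table} of side $M$ in dimension $d$ is a family of reals $y_{\bm\beta}$ indexed by $\bm\beta\in\{0,\dots,M-1\}^d$. The center of cell $\bm\beta$ is $\bm\zeta_{\bm\beta}=((\beta_i+\frac12)/M)_{i\le d}$. For $\bm x\in[0,1]^d$ and $j\in\{1,2\}$, put
\[
H_j(\bm x)=\operatorname{conv}\{y_{\bm\beta}:\|\bm x-\bm\zeta_{\bm\beta}\|_\infty\le j/M\}.
\]

\item A \emph{step} of degree $N$ on $q$ registers is a map $\R^q\to\R^q$ of the form
\[
\bm z\mapsto\calA\big(\bm z,\,g(\lambda(\bm z))\big).
\]
Here $\calA:\R^{q+1}\to\R^q$ and $\lambda:\R^q\to\R$ are affine, and $g$ is $\sin$ or a polynomial of degree at most $N$. A \emph{program} applies a sequence of steps to its input, padded with zeros, and returns one register.
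\end{itemize}

\subsection{Ideas and Propositions for Proving the Theorems}\label{sec:ideas}

Both approximation theorems locate the input in a grid and look up a table of values of $f$. The lookup uses an explicit version of Proposition~A.2 of \citet{FMMNN}. The bound on $v$ is essential for the pure \sine, since it tells us how accurate a label has to be.

\begin{proposition}\label{prop:decode}
Let $Q\ge2$ be an integer, and let $y_1,\dots,y_T$ have minimum $c-u$ and maximum $c+u$. There are $w\in(0,\pi/2)$ and an integer $0\le v<Q^T$ such that
\[
\psi(t)=c+u\sin\big(4\pi v\cos(wt)\big)
\]
satisfies $|\psi(k)-y_k|\le\pi u/Q$ for $k=1,\dots,T$.
\end{proposition}

For Theorem~\ref{thm:rank}, $d$ components carry folded copies of the input and supply its coarse digits. The other $R-d$ components carry cosines that supply fine digits. This leaves no component for the partial label, so we store it as a small perturbation of a cosine. The next layer recomputes that cosine from the folded input and subtracts it.

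\begin{proposition}\label{prop:lookup}
Let the activation and $N,L,R,J$ be as in Theorem~\ref{thm:rank}. Fix $\eps>0$ and a table of side $M=N^J$ in dimension $d$.
\begin{enumerate}[(i)]
\item Some network $\phi$ of the size in Theorem~\ref{thm:rank}(i) satisfies $|\phi|\le\max|y_{\bm\beta}|+\eps$ on $[0,1]^d$, and $\dist(\phi(\bm x),H_1(\bm x))\le\eps$ outside a subset of measure at most $\eps$.
\item If $R\ge3d$, some network $\phi$ of the size in Theorem~\ref{thm:rank}(ii) satisfies $\dist(\phi(\bm x),H_1(\bm x))\le\eps$ for all $\bm x\in[0,1]^d$.
\end{enumerate}
\end{proposition}

An analytic network cannot produce exact labels, and the decoder amplifies errors by about $Q^T$. However, $j$ iterations of a rounding map of order $N$ reduce the error to $2^{-N^j}$. About $\log_NT$ iterations are therefore enough.

\begin{proposition}\label{prop:program}
Let $N\ge2$ and $D,L\ge1$. Fix a table of side $M=N^L$ in dimension $D$, and put $\Omega=\max y_{\bm\beta}-\min y_{\bm\beta}$. There is a program $\Phi$ of degree $N$, with $D+5$ registers and $O(D^2(L+\log_2D))$ steps, such that
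\[
\dist(\Phi(\bm\xi),H_2(\bm\xi))\le\Omega/M\qquad\text{for all }\bm\xi\in[0,1]^D.
\]
The implied constant is absolute.
\end{proposition}

The last proposition says that one random layer can execute any step. The first layer has no adjustable map in front of it, so we use it only to embed the cube.

\begin{proposition}\label{prop:random}
Let $\varrho\in\calS\cup\{\sin\}$, and let $(\bm W,\bm b)\in\R^{n\times R}\times\R^n$ have a density. Let $\mathcal F$ consist of all maps $\bm z\mapsto\calA'(\varrho(\bm W\calA(\bm z)+\bm b))$ with $\calA,\calA'$ affine. Almost surely:
\begin{enumerate}[(a)]
\item if $n\ge R$, then $\mathcal F$ contains every $\varrho$-layer with at most $R$ neurons;
\item if $n\ge2(N+R)$, then every step of degree $N$ on at most $R-1$ registers is a limit of maps in $\mathcal F$.
\end{enumerate}
Furthermore, let $(\bm w_j,b_j)_{j\le2d+1}$ have a density, where $\bm w_j\in\R^d$, and put $\Xi_j(\bm x)=\frac12+\frac12\sin(\bm w_j\cdot\bm x+b_j)$. Almost surely:
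\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item there is $C_0<\infty$ with $\|\bm x-\bm x'\|_2\le C_0\|\bm\Xi(\bm x)-\bm\Xi(\bm x')\|_\infty$ for all $\bm x,\bm x'\in[0,1]^d$.
\end{enumerate}
\end{proposition}

\subsection{Detailed Proofs of the Theorems Based on Propositions}\label{sec:detailed}

Constants are represented exactly, so we assume that $f$ is not constant.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $M=N^J$ and $y_{\bm\beta}=f(\bm\zeta_{\bm\beta})$. Every point of $H_1(\bm x)$ differs from $f(\bm x)$ by at most $\omega_f(\sqrt d/M)\le\lceil\sqrt d\,\rceil\,\omega_f(1/M)$. Proposition~\ref{prop:lookup}(i) therefore gives
\[
\|\phi-f\|_{L^p}\le\lceil\sqrt d\,\rceil\,\omega_f(1/M)+\eps+\eps^{1/p}\big(2\|f\|_{L^\infty}+\eps\big).
\]
Proposition~\ref{prop:lookup}(ii) gives the same bound in $L^\infty$ without the last term. Since $\lceil\sqrt d\,\rceil<2\sqrt d$, a small $\eps$ completes the proof.
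\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Each activation agrees with one entire function above a threshold and with one entire function elsewhere. The \emph{pattern} of $\bm x$ records which preactivations exceed their thresholds. By the standard bound for hyperplane arrangements, $n$ open half-spaces in a space of dimension at most $k\le n$ give at most $\sum_{i\le k}\binom ni\le(en/k)^k$ membership patterns. The first layer has input dimension $d$, and the others have input dimension at most $R$. So there are at most $(en/d)^d(en/R)^{R(L-1)}$ patterns.

In a \ReLU{} network, fixing the pattern of the earlier layers makes the next preactivations affine in $\bm x$. Each layer then multiplies the number of patterns by at most $(en/d)^d$.

On the set with a given pattern, $\phi$ agrees with a real analytic function on $\R^d$. If $c$ is a plateau value, one of these functions equals $c$ on a set of positive measure, and hence everywhere. Thus there are no more plateau values than patterns.
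\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Put $D=2d+1$. Almost surely, Proposition~\ref{prop:random}(a,b) holds for each of the layers $2,\dots,K$, and (c) holds for every set of $D$ first-layer neurons. This event does not involve $f$. The untruncated neurons give a map $\bm\Xi:[0,1]^d\to[0,1]^D$, with constant $C_0$, that is affine in the first-layer activations.

Given $M$, define a table in dimension $D$ by $y_{\bm\beta}=f(\bm x_{\bm\beta})$. Here $\bm x_{\bm\beta}\in[0,1]^d$ satisfies $\|\bm\Xi(\bm x_{\bm\beta})-\bm\zeta_{\bm\beta}\|_\infty\le2/M$ if such a point exists, and $\bm x_{\bm\beta}=\bm 0$ otherwise. Suppose that a function $\Phi$ satisfies
\begin{equation}\label{eq:Phi}
\dist(\Phi(\bm\xi),H_2(\bm\xi))\le\omega_f(\sqrt d)/M\qquad\text{on }[0,1]^D.
\end{equation}
Every index $\bm\beta$ occurring in $H_2(\bm\Xi(\bm x))$ has $\|\bm x-\bm x_{\bm\beta}\|_2\le4C_0/M$. Hence
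\[
|\Phi(\bm\Xi(\bm x))-f(\bm x)|\le\omega_f(4C_0/M)+\omega_f(\sqrt d)/M\le(\lceil4C_0\rceil+d)\,\omega_f(1/M).
\]

For (i), take $M=N^L$. Proposition~\ref{prop:program} gives a program satisfying \eqref{eq:Phi} on $D+5\le R-1$ registers. It has at most $K-1$ steps if $\kappa$ is large enough. Apply Proposition~\ref{prop:random}(b) to each step, using one frozen layer per step.

For (ii), put $R'=\lfloor R/16\rfloor$. Since $D\le3d$ and $R\ge144d^2$, we have $R'\ge3D$, $R'\ge R/18$, and $14D^2\le R$. Use Proposition~\ref{prop:lookup}(ii) in dimension $D$, with $(2,L+1,R')$ in place of $(N,L,R)$. It gives a network $\Phi$ of width at most $R$ and depth at most $L+5$ that satisfies \eqref{eq:Phi} with
\[
\log_2M=1+\lfloor R'L/D\rfloor\ge RL/(54d).
\]
Apply Proposition~\ref{prop:random}(a) to each of its layers.

In both cases, unused layers pass on the scalar output. This is possible by Proposition~\ref{prop:random}(a), because $t$ is the limit of $\varrho(2\pi m+\eps t)/\eps$ for a large integer $m$. The affine maps between two consecutive frozen activations merge into one map into $\R^R$, which defines the outer parameters of the earlier layer. Thus $\Phi\circ\bm\Xi$ is a uniform limit on $[0,1]^d$ of realizations of the frozen network. Choosing one within $\omega_f(1/M)$ proves the theorem with $C=\lceil4C_0\rceil+d+1$.
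\end{proof}

\section{Proofs of Propositions in Section~\ref{sec:ideas}}\label{app:prop}

\subsection{Proof of Proposition~\ref{prop:decode}}

Choose $w\in(0,\pi/2)$ with $2\cos w=1/Q$, and put $p_k=2Q^k\cos(kw)$. Then
\[
p_0=2,\qquad p_1=1,\qquad p_{k+1}=p_k-Q^2p_{k-1}.
\]
So $p_k$ is an integer congruent to $1$ modulo $Q$ for $k\ge1$. Write $v=\sum_{j=1}^Tv_jQ^{j-1}$ with digits $v_j\in\{0,\dots,Q-1\}$. For $1\le k\le T$,
\[
2v\cos(kw)=\frac{vp_k}{Q^k}\equiv\frac{v_k}{Q}+\frac{p_k}{Q^k}\sum_{j<k}v_jQ^{j-1}\pmod1 .
\]
Pick $\theta_k$ with $y_k=c+u\sin2\pi\theta_k$. Choose $v_1,v_2,\dots$ in turn so that the right side is within $1/(2Q)$ of $\theta_k$ modulo $1$. Then $|\psi(k)-y_k|\le\pi u/Q$.\qed

\subsection{Proof of Proposition~\ref{prop:lookup}}

We begin with two lemmas. An \emph{ideal layer} is an affine function of finitely many \emph{features} $g(\lambda(\bm z))$, where $\lambda$ is affine and $g(t)$ is one of $t_+$, $t$, $t^2$, and $\sin t$. Features of the last three kinds are called \emph{smooth}. The first lemma allows us to work with ideal layers. Its \ReLU{} part is Proposition~A.3 of \citet{FMMNN}.

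\begin{lemma}\label{lem:ideal}
An ideal layer with $n_1$ \ReLU{} features and $n_2$ smooth features is a limit of $(\sine,\ReLU)$-layers with $n_1+n_2$ neurons. For $\varrho\in\calS$, it is a limit of $\varrho$-layers with $2n_1+n_2$ neurons.
\end{lemma}

\begin{proof}
As $\eps\to0^+$, we have $\sin(\eps t)/\eps\to t$ and $2(1-\cos\eps t)/\eps^2\to t^2$. This proves the first claim. Let $\varrho=\SinTU_s$. On a compact set, $\sin t=\varrho(t+2\pi m)$ for a large integer $m$. If $\cos s\ne0$, then $(\varrho(s+\eps t)-\sin s)/(\eps\cos s)\to t_+$. If $\cos s=0$, then $\varrho(s+\eps t)=\sin s\cos(\eps t_+)$, so $t_+^2$ is a limit of one-neuron layers. Finally, $((t+h)_+^2-t_+^2)/(2h)\to t_+$ as $h\to0^+$.
\end{proof}

Next we define the labels. Let $M=N^J$ and $\tau_j(x)=\dist(N^jx,2\Z)$. For $x\in[0,1]$ and $k\le j$,
\begin{equation}\label{eq:fold}
\tau_0(x)=x,\qquad\tau_{j+1}(x)=\tau_1(\tau_j(x)),\qquad\cos(\pi N^jx)=\cos\big(\pi N^{j-k}\tau_k(x)\big).
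\end{equation}
A \emph{window} is an interval $[\alpha,\alpha']$ with $0\le\alpha<\alpha'\le\frac12$. For $0\le j<J$ and $1\le k<N$, a \emph{ramp} is any function $r_{j,k}:[0,1]\to[0,1]$ such that
\[
r_{j,k}(t)=0\ \text{ for }t\le\tfrac kN+\alpha N^{j-J},\qquad
r_{j,k}(t)=1\ \text{ for }t\ge\tfrac kN+\alpha'N^{j-J}.
\]
The associated \emph{code} is
\[
G(x)=\sum_{j=0}^{J-1}N^j\sum_{k=1}^{N-1}r_{j,k}(\tau_j(x))\in[0,M-1].
\]

\begin{lemma}\label{lem:gray}
There is a permutation $\Gamma$ of $\{0,\dots,M-1\}$, depending only on $N$ and $J$, with the following property. If $x\in[0,1]$ and $\dist(Mx,\Z)\notin[\alpha,\alpha']$, then $G(x)=\Gamma(\beta)$ for some $\beta$ with $|Mx-\beta-\frac12|\le1$.
\end{lemma}

\begin{proof}
Use the variable $u=Mx$, and put $Y_j(u)=N^{J-j}\tau_j(x)=\dist(u,2N^{J-j}\Z)$. Between consecutive multiples of $N^{J-j}$, the map $Y_j$ is an isometry onto $[0,N^{J-j}]$. Let $\chi_{j,k}(u)$ be the indicator of $Y_j(u)>kN^{J-j-1}$. It jumps only at integers that are divisible by $N^{J-j-1}$ and not by $N^{J-j}$. At each of $1,\dots,M-1$ exactly one $\chi_{j,k}$ jumps, and none jumps at $0$ or $M$.

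Let $\Gamma(\beta)$ be the value of $\sum_jN^j\sum_k\chi_{j,k}$ on $(\beta,\beta+1)$. Its base-$N$ digits are the sums $\sum_k\chi_{j,k}$. Once the grid interval of length $N^{J-j}$ containing $u$ is known, digit $j$ determines the one of length $N^{J-j-1}$. So $\Gamma$ is injective, and hence a permutation.

Let $m$ be an integer nearest to $u$. If $r_{j,k}(\tau_j(x))\ne\chi_{j,k}(u)$, then $0<Y_j(u)-kN^{J-j-1}<\alpha'\le\frac12$. By the isometry, $\chi_{j,k}$ then jumps at $m$, and this difference equals $|u-m|$. If $m\in\{0,M\}$, this cannot happen, and $G(x)$ is $\Gamma(0)$ or $\Gamma(M-1)$, respectively.

Otherwise, consider the one indicator that jumps at $m$. Its ramp has value $0$ or $1$, since $|u-m|\notin[\alpha,\alpha']$. All other ramps agree with their indicators, and these are constant on $(m-1,m+1)$. Hence $G(x)\in\{\Gamma(m-1),\Gamma(m)\}$.
\end{proof}

We call a number \emph{valid for $x$} if it equals $\Gamma(\beta)$ with $|Mx-\beta-\frac12|\le1$. Place the table entry $y_{\bm\beta}$ at position $1+\sum_iM^{i-1}\Gamma(\beta_i)$. Let $\psi$ be the decoder of Proposition~\ref{prop:decode}, with $Q$ so large that its error is at most $\eps/2$. It consists of two ideal layers with one feature each, and $|\psi|\le\max|y_{\bm\beta}|$. If $e_i$ is valid for $x_i$ for every $i$, then
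\begin{equation}\label{eq:valid}
\dist\Big(\psi\Big(1+\sum_{i=1}^dM^{i-1}e_i\Big),\,H_1(\bm x)\Big)\le\eps/2.
\end{equation}

\subsubsection{The Encoder and Part (i)}\label{sec:encoder}

We now specify the ramps. On its transition interval, let $r_{j,k}(t)$ be affine in $t$ if $j<L$, and affine in $\cos\pi t$ if $j\ge L$. The latter is possible because $\cos\pi t$ is strictly decreasing on $[0,1]$. Then $r_{j,k}(\tau_j(x))$ is a difference of two \ReLU{} features, of $\tau_j(x)$ in the first case and of $\cos(\pi N^jx)$ in the second. This difference is a bounded Lipschitz function on $\R$.

\begin{lemma}\label{lem:encoder}
Fix $h$ windows, one of which has $\alpha=0$. Let $a_1,\dots,a_\mu$, where $\mu\le R-d$, be linear combinations of the corresponding codes of $x_1,\dots,x_d$. On $[0,1]^d$, the map $(a_1,\dots,a_\mu)$ is a limit of compositions of $L$ ideal layers of rank at most $R$. Each layer has at most $2h(N-1)R$ \ReLU{} features and $R+2\mu$ smooth features. Within these counts, the last layer can also output $\sin^2(\pi Mx_i)$ for $i\le d$, provided that $R\ge2d$.
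\end{lemma}

\begin{proof}
The number of pairs $(i,j)$ with $i\le d$ and $L\le j<J$ is
\[
d(J-L)=d\lfloor(R-d)(L-1)/d\rfloor\le(R-d)(L-1).
\]
Assign them to distinct slots $(\ell,\nu)$ with $2\le\ell\le L$ and $1\le\nu\le R-d$. Put $p_{\ell,\nu}=\cos(\pi N^jx_i)$ if the slot holds $(i,j)$, and $p_{\ell,\nu}=0$ if it is empty.

Fix $\eta>0$. Layer $\ell$ will receive the $d$ numbers $\tau_{\ell-1}(x_i)$ and, if $\ell\ge2$, the $R-d$ numbers
\[
z_\nu=p_{\ell,\nu}+\eta\,a_\nu^{(\ell-1)} .
\]
Here $a_\nu^{(\ell)}$ are partial sums, with $a_\nu^{(0)}=0$, and $a_\nu^{(\ell)}=0$ for $\nu>\mu$. The layer performs four tasks in parallel.
\begin{enumerate}
\item It evaluates the ramps of digit $\ell-1$ at $\tau_{\ell-1}(x_i)$. It evaluates the ramps belonging to slot $(\ell,\nu)$ at $z_\nu$ in place of $p_{\ell,\nu}$. This takes at most $2h(N-1)R$ \ReLU{} features.
\item For $\ell\ge2$ and $\nu\le\mu$, it recomputes $p_{\ell,\nu}$ by \eqref{eq:fold} and recovers $a_\nu^{(\ell-1)}=(z_\nu-p_{\ell,\nu})/\eta$ exactly. This takes $2\mu$ smooth features. Adding the ramps of task 1, with their coefficients in $a_\nu$, defines $a_\nu^{(\ell)}$ for every $\ell\ge1$.
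\item It computes $\tau_\ell(x_i)$, which is a linear combination of $\tau_{\ell-1}(x_i)$ and the $(\tau_{\ell-1}(x_i)-k/N)_+$ with $1\le k<N$. These \ReLU{} features are already present, because one window has $\alpha=0$. So $d$ smooth features suffice.
\item For $\ell<L$, it computes the $p_{\ell+1,\nu}$ by \eqref{eq:fold}, with $R-d$ smooth features.
\end{enumerate}
The inputs of the next layer are affine in these features. The last layer outputs the $a_\nu^{(L)}$. If $R\ge2d$, it can use the features reserved for task 4 to compute
\[
\sin^2(\pi Mx_i)=\tfrac12-\tfrac12\cos\big(2\pi N^{J-L+1}\tau_{L-1}(x_i)\big).
\]
The partial sums are bounded independently of $\eta$, since the ramps are bounded. So every ramp is evaluated within $O(\eta)$ of its intended argument, and $a_\nu^{(L)}\to a_\nu$ uniformly as $\eta\to0$.
\end{proof}

To prove (i), use the single window $[0,\delta]$ with $\delta<\min\{\frac12,\frac{\eps}{2d}\}$. Take $\mu=1$ and $a_1=\sum_iM^{i-1}G(x_i)$. By Lemma~\ref{lem:gray}, the function $\psi(1+a_1)$ satisfies \eqref{eq:valid} outside a set of measure at most $2d\delta\le\eps$. By Lemmas~\ref{lem:ideal} and~\ref{lem:encoder}, it is a uniform limit of networks of rank $R$ and depth $L+2$. Since $R\ge2$, their width is at most
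\[
4(N-1)R+R+2\le R(4N-2)\qquad\text{or}\qquad2(N-1)R+R+2\le2RN
\]
for \SinTU{} and $(\sine,\ReLU)$, respectively. Any such network within $\eps/2$ of the limit proves (i).

This construction also justifies Remark~\ref{rem:sharp}. At a cell center, each ramp is constant near its intended argument, because $\delta<\frac12$. So for small $\eta$, the function $a_1^{(L)}$ is constant near each of the $M^d$ centers, with distinct values. The encoder uses no squares, and an identity feature equals $(t+B)_+-B$ on a bounded set for large $B$. Hence $a_1^{(L)}$ is realized exactly on the cube by a member of $\mn{(\sine,\ReLU)}{2RN}{R}{L}$.

\subsubsection{Part (ii)}

Let $G_i$ and $G_i'$ be the codes of $x_i$ for the windows $[0,\frac16]$ and $[\frac13,\frac12]$, and put $\sigma_i=\sin^2(\pi Mx_i)$. By Lemma~\ref{lem:gray}, $G_i$ is valid when $\sigma_i>\frac14$, and $G_i'$ is valid when $\sigma_i<\frac34$. Lemma~\ref{lem:encoder}, with $h=2$ and $\mu=2d$, produces these $3d$ numbers in the limit. It uses $L$ layers with at most $4(N-1)R+R+4d\le4RN$ features each. We append four ideal layers.

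Choose disjoint intervals $U_m=[\theta_m-2\delta,\theta_m+2\delta]\subset(\frac14,\frac34)$, $m=0,\dots,d$, with $\delta>0$. Define
\[
e_{i,m}=G_i'+\Big(G_i-G_i'+\tfrac M\delta(\sigma_i-\theta_m)\Big)_+-\tfrac M\delta(\sigma_i-\theta_m)_+ .
\]
Since $|G_i-G_i'|\le M$, this equals $G_i$ if $\sigma_i\ge\theta_m+\delta$, and it equals $G_i'$ if $\sigma_i\le\theta_m-\delta$. In both cases it is valid. Call $m$ \emph{good} if $|\sigma_i-\theta_m|\ge\delta$ for all $i$. Layer $L+1$ outputs
\[
I_m=1+\sum_iM^{i-1}e_{i,m}\quad(0\le m\le d),\qquad
B_m=\sum_i\Big(2-\frac{|\sigma_i-\theta_m|}\delta\Big)_+\quad(0\le m<d).
\]
The $I_m$ need $2d(d+1)$ \ReLU{} features and one identity. The $B_m$ need the $2d^2$ further features $(\sigma_i-\theta_m\pm2\delta)_+$. The total is at most $7d^2$.

Layers $L+2$ and $L+3$, with $2d+1$ features each, compute $V_m=\psi(I_m)$ for $m\le d$ and
\[
E_m=1-\Big(1-\sum_{k=0}^m(1-B_k)_+\Big)_+\qquad(0\le m<d).
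\]
Put $E_{-1}=0$ and $E_d=1$. Layer $L+4$ outputs
\[
\sum_{m=0}^d(E_m-E_{m-1})V_m,
\]
using $2d+2$ squares and the identity $4ab=(a+b)^2-(a-b)^2$.

The weights $E_m-E_{m-1}$ are nonnegative and sum to one. If $m<d$ is not good, then $B_m\ge1$, so its weight is zero. If $d$ is not good, some $\sigma_i$ lies in $U_d$. The other $d-1$ coordinates then miss some $U_k$ with $k<d$. Thus $B_k=0$ and $E_{d-1}=1$, so the weight of $d$ is zero.

The output is therefore a convex combination of the $V_m$ with $m$ good. By \eqref{eq:valid}, it is within $\eps/2$ of $H_1(\bm x)$ for every $\bm x$. All intermediate dimensions are at most $R$, since $2d+1\le3d\le R$. Lemma~\ref{lem:ideal} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:program}}

Let $P$ be the Taylor polynomial of $\arcsin$ at $0$ of order $N$, and define
\[
S(t)=t-\frac1{2\pi}P(\sin2\pi t).
\]

\begin{lemma}\label{lem:round}
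Let $0<\gamma\le\frac14$, and let $\rho$ be the iterate of $S$ of order $\lceil2\log_2(1/\gamma)\rceil+2+j$. Then $\rho([0,1])\subseteq[0,1]$, and
\[
|\rho(t)-k|\le2^{-N^j}\qquad\text{whenever }k\in\Z\text{ and }|t-k|\le\tfrac12-\gamma.
\]
\end{lemma}

\begin{proof}
The map $S$ is odd and $S(t+1)=S(t)+1$, so it suffices to consider $t\in[0,\frac12]$. Put $y=\sin2\pi t$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $y\le P(y)\le\arcsin y\le2\pi t$, and
\[
0\le S(t)\le t-\frac{y}{2\pi}\le t-\frac2\pi\min\{t,\tfrac12-t\}.
\]
Together with $S(1-t)=1-S(t)$, this proves the first claim.

While $t\ge\frac14$, each iteration multiplies $\frac12-t$ by at least $1+2/\pi>\sqrt2$. Starting from $t\le\frac12-\gamma$, we thus reach $[0,\frac14]$ within $\lceil2\log_2(1/\gamma)\rceil$ iterations. Two more lead into $[0,\frac1{16}]$, because $1-2/\pi<\frac12$. On that interval,
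\[
2\pi S(t)=\arcsin y-P(y)\le\tfrac\pi2(2\pi t)^{N+1}.
\]
As $N\ge2$, it follows that $8S(t)\le2(\pi/4)^{N+1}(8t)^{N+1}\le(8t)^{N+1}$. Since $8t\le\frac12$, the last $j$ iterations give the claim.
\end{proof}

\noindent\textbf{Parameters.}
Put
\[
T=M^D,\qquad Q=4M,\qquad\gamma=\frac1{8(D+1)^2},\qquad\eta=\frac1{2DQT}.
\]
Place $y_{\bm\beta}$ at position $1+\sum_iM^{i-1}\beta_i$, and take $\psi$ from Proposition~\ref{prop:decode}. Its error at these positions is at most $2\Omega/Q$. Its Lipschitz constant is at most $\pi^2\Omega Q^T$, and its values lie in $[\min y_{\bm\beta},\max y_{\bm\beta}]$.

Let $\rho_1$ and $\rho_2$ be the maps of Lemma~\ref{lem:round} with $j_1=L+\lceil\log_2(4D)\rceil$ and $j_2=(D+4)L$. Their errors are at most $\eta$ and $Q^{-T-3}$, respectively, because
\begin{align*}
\log_2(1/\eta)&=3+\log_2D+(D+1)\log_2M\le4DM\le N^{j_1},\\
(T+3)\log_2Q&\le3T\cdot2M\le M^{D+4}=N^{j_2}.
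\end{align*}

\noindent\textbf{The program.}
For $0\le m\le D$ and $1\le i\le D$, define
\[
t_{i,m}=(M-1)\xi_i+\frac{m+\frac12}{D+1}-\frac12,\qquad
u_{i,m}=\frac12+\frac12\cos^2(\pi t_{i,m})-2\gamma\in[0,1],
\]
and
\[
g_m=\prod_{i=1}^D\rho_1(u_{i,m})\in[0,1],\qquad
V_m=\psi\Big(\rho_2\Big(1+\sum_{i=1}^DM^{i-1}\rho_1(t_{i,m})\Big)\Big).
\]
Start from $Z_{-1}=y_{\bm0}$, set $Z_m=Z_{m-1}+g_m(V_m-Z_{m-1})$, and return $\Phi=Z_D$.

We keep $\bm\xi$ in $D$ registers. Three more hold $Z_m$, the running product for $g_m$, and the running sum that becomes $V_m$. One register holds the number being rounded, and one is auxiliary. With the auxiliary register, an application of $S$ or $\psi$ takes two steps. A product takes two squaring steps, and $u_{i,m}$ takes one sine step. For each $m$ we apply $\rho_1$ exactly $2D$ times and $\rho_2$ once, with $O(D)$ further steps. The total is $O(D^2(L+\log_2D))$ steps on $D+5$ registers.

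\medskip\noindent\textbf{The error.}
Put $\Delta_{i,m}=\dist(t_{i,m},\Z+\frac12)$, so that $\cos^2(\pi t_{i,m})=\sin^2(\pi\Delta_{i,m})$. Call $m$ \emph{good} if $\Delta_{i,m}\ge\gamma$ for all $i$.

Suppose that $m$ is good. As $-\frac12<t_{i,m}<M-\frac12$, the nearest integer $\beta_i$ lies in $\{0,\dots,M-1\}$. Also $|M\xi_i-\beta_i-\frac12|\le\frac32$, so $y_{\bm\beta}\in H_2(\bm\xi)$. The argument of $\rho_2$ is within $T\eta\le\frac14$ of the position of $y_{\bm\beta}$. Therefore
\[
|V_m-y_{\bm\beta}|\le2\Omega/Q+\pi^2\Omega Q^{-3}\le3\Omega/Q .
\]

If $m$ is not good, then some $i$ has $u_{i,m}\le\frac12+\frac12\pi^2\gamma^2-2\gamma\le\frac12-\gamma$. Hence $g_m\le\eta$.

For fixed $i$, the $D+1$ numbers $t_{i,m}$ are equally spaced modulo $1$. So at most one $m$ has $\Delta_{i,m}<\frac1{2(D+1)}$. Thus some $m^*$ has $\Delta_{i,m^*}\ge\frac1{2(D+1)}$ for all $i$. This index is good. Moreover, $\sin^2(\pi\Delta_{i,m^*})\ge(2\Delta_{i,m^*})^2\ge8\gamma$ gives $u_{i,m^*}\ge\frac12+2\gamma$, and so $g_{m^*}\ge1-D\eta$.

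The output $Z_D$ is a convex combination of $y_{\bm0},V_0,\dots,V_D$. The weight of $V_m$ is at most $g_m$, and the weight of $y_{\bm0}$ is $\prod_m(1-g_m)\le D\eta$. Hence $y_{\bm0}$ and the $V_m$ with $m$ not good have total weight at most $2D\eta\le1/Q$. Each of them is within $\Omega$ of $H_2(\bm\xi)$. By convexity,
\[
\dist(Z_D,H_2(\bm\xi))\le3\Omega/Q+\Omega/Q=\Omega/M,
\]
as required.\qed

\subsection{Proof of Proposition~\ref{prop:random}}

We repeatedly use that the zero set of a nonzero real analytic function has measure zero.

\medskip\noindent\textbf{Part (a).}
The first $R$ rows of $\bm W$ almost surely form an invertible matrix. By the choice of $\calA$, their preactivations can be any $R$ affine functions of $\bm z$. Give the other neurons zero outer weights.

\medskip\noindent\textbf{Part (b).}
A step with $g=\sin$ is an ideal layer with at most $R$ smooth features. It is covered by (a) and Lemma~\ref{lem:ideal}, whose proof uses only sine neurons for such features. For polynomial steps, it suffices to obtain the map
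\begin{equation}\label{eq:moment}
(t,y_2,\dots,y_R)\mapsto(t,t^2,\dots,t^N,y_2,\dots,y_R)
\end{equation}
as a limit of maps in $\mathcal F$.

For $m\in\Z$, put $\bm z_m=(m,0,\dots,0)\in\R^R$. Consider the following $k=N+R-1$ derivatives of $\sin(\bm w\cdot\bm z+b)$ at $\bm z_m$:
\[
w_1^j\sin^{(j)}(mw_1+b)\quad(1\le j\le N),\qquad w_i\cos(mw_1+b)\quad(2\le i\le R).
\]
As functions of $(\bm w,b)$ they are linearly independent, since on $b=\frac\pi4-mw_1$ they are nonzero multiples of distinct monomials. The determinant of their values at $k$ neurons is therefore a nonzero analytic function of these neurons. Almost surely it is nonzero for every $m\in\Z$ and every set of $k$ neurons.

Almost surely, the first column of $\bm W$ also has no zero entry. At least $n/2\ge k$ of its entries then have the same sign. If $\varrho=\SinTU_s$, choose $m$ of that sign and so large that $k$ neurons have preactivation greater than $s$ at $\bm z_m$. If $\varrho=\sin$, take $m=0$ and any $k$ neurons. Near $\bm z_m$, the vector $\bm F$ of these neurons consists of pure sines. Taylor's formula gives, uniformly on compact sets,
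\begin{multline*}
\bm F\big(\bm z_m+(\eps t,\eps^Ny_2,\dots,\eps^Ny_R)\big)-\bm F(\bm z_m)\\
=\sum_{j=1}^N\frac{\eps^jt^j}{j!}\,\partial_1^j\bm F(\bm z_m)+\eps^N\sum_{i=2}^Ry_i\,\partial_i\bm F(\bm z_m)+O(\eps^{N+1}).
\end{multline*}
The $k$ derivative vectors form a basis of $\R^k$. Take coordinates in this basis. Multiply coordinate $j\le N$ by $j!\,\eps^{-j}$, and the others by $\eps^{-N}$. The resulting map lies in $\mathcal F$ and differs from \eqref{eq:moment} by $O(\eps)$.

\medskip\noindent\textbf{Part (c).}
The following countably many conditions hold almost surely.
\begin{enumerate}
\item Any $d$ of the vectors $\bm w_j$ are linearly independent.
\item For any $d+1$ indices and any integers $k_j$, the rows $(\bm w_j,\,b_j-\frac\pi2-\pi k_j)$ are linearly independent.
\item For any $d+1$ indices and any integers $k_j$, not all zero, the rows $(\bm w_j,k_j)$ are linearly independent.
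\end{enumerate}
Write $\bm x=\bm c+h\bm u$ and $\bm x'=\bm c-h\bm u$, where $\bm c\in[0,1]^d$, $\|\bm u\|_2=1$, and $0\le h\le\sqrt d/2$. Then
\[
\Xi_j(\bm x)-\Xi_j(\bm x')=h\,F_j(\bm c,h,\bm u),\qquad
F_j=\cos(\bm w_j\cdot\bm c+b_j)\cdot\frac{\sin(h\,\bm w_j\cdot\bm u)}h,
\]
where the second factor is extended continuously by $\bm w_j\cdot\bm u$ at $h=0$.

At any point $(\bm c,h,\bm u)$, the first factor vanishes for at most $d$ indices, by condition 2. The second factor vanishes for at most $d$ indices, by conditions 1 and 3. There are $2d+1$ indices, so $\max_j|F_j|$ is positive on the compact set of all $(\bm c,h,\bm u)$. Let $c_0>0$ be its minimum. Since $\|\bm x-\bm x'\|_2=2h$, the claim holds with $C_0=2/c_0$.\qed

\end{document}
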